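\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,alltt}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Gain}{\textup{\textsc{Gain}}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Computing the worst-case gain of a linear filter to arbitrary
precision is \#P-hard from the third order on}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
A static analyzer that checks a control program for overflows must bound the
outputs of the numerical filters in that program. The bound has to be
\emph{sound}, that is, valid for all admissible inputs. It should also be
\emph{precise}, since any slack may cause a false alarm, and it should be
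obtained at a reasonable cost.

For linear filters over the reals, the best bound is known in principle. If
the input stays in $[-1,1]$, the least bound on the output is the L1-norm of
the convolution kernel, also called the \emph{worst-case gain}. Monniaux
\cite{Monniaux} built a compositional analysis on this fact. It summarizes a
network of filters by its Z-transform $P/Q$, and derives the bounds on signals
and on roundoff errors from norms of the form $\|P/Q\|_1$.

That analysis obtains a norm by developing the series and bounding its tail.
The length of the development grows with the time that the filter takes to
forget its past, which may be exponential in the size of the filter. The
closed formulas of \cite[\S5]{Monniaux}, including those specific to
second-order filters, are fast but give only upper bounds. One would like a
method that is both fast and as precise as desired.

This article determines where such a method exists. It does for second-order
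filters, and for filters of any order whose poles are real. Unless all \#P
counting problems can be solved in polynomial time, it does not for the serial
composition of a first-order filter and a second-order filter.

\subsection{Contributions of the article}
We consider the problem of computing $\|P/Q\|_1$ within $2^{-b}$, for a stable
filter with rational coefficients written in binary. Polynomial time means
polynomial in $b$ and in the length of the coefficients.
\begin{itemize}
\item The problem is \#P-hard for $P=1$ and $Q$ of degree three
(Theorem~\ref{thm:hard}). If $P$ may have degree two, it stays hard when the
three poles are well separated.

\item It is solvable in polynomial time if $Q$ has degree at most two, or only
real zeroes (Sect.~\ref{part:easy}). Every other fixed combination of real and
complex poles is \#P-hard (Theorem~\ref{thm:dichotomy}).

\item When the order is not bounded, the cost of development is optimal: under
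the strong exponential time hypothesis, its exponent with respect to the
stability margin cannot be lowered (Theorem~\ref{thm:seth}).
\end{itemize}

The first result is the main one. In its hard instances, both the stability
margin and the tolerance are exponentially small in the size of the instance.
It limits what can be guaranteed for all filters, and does not say that well
damped filters, or bounds within one percent, are difficult.

\subsection{Introduction to the construction}
The hard filters are instances of the following loop body:
{\small
\begin{alltt}
O = I + B1*O1 + B2*O2 + B3*O3;
O3 = O2; O2 = O1; O1 = O;
\end{alltt}}
With one real pole and two complex poles, the kernel is, up to damping, the
difference between an exponential and a sine wave. We arrange for the
exponential to graze the crests of the wave. The kernel is then nonnegative,
except that at most one sample per period may fall below zero.

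Near a crest, a sine wave looks like a parabola. The position of the $m$-th
crest relative to the clock ticks is governed by a fractional part
$\{m\alpha\}$, while the exponential has risen by an amount nearly
proportional to $m$. The negative samples therefore contribute to the norm a
quantity close to
\begin{equation}\label{eqn:phi}
\Phi(\alpha,\mu)=\sum_{m\geq1}\bigl(w(m\alpha)-\mu m\bigr)_+,
\qquad w(x)=\{x\}(1-\{x\}),
\end{equation}
where $x_+=\max(x,0)$. We may choose $\alpha$ and $\mu$ freely in $(0,1)$.

The function $\mu\mapsto\Phi(\alpha,\mu)$ is piecewise affine, and its slope
jumps when $w(m\alpha)=\mu m$ for some $m$. Such indices come from the roots
of a quadratic congruence. For instance, with $\alpha=14/15$ and $\mu=2/225$,
they are $13$, $18$ and $25$, and come from the roots $1$, $6$ and $-5$ of
$y(y-1)$ modulo $15$. With a suitable modulus, the height of one jump tells
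the number of solutions of a subset sum problem.

\section{Linear filters and their gain}
In this section, we state the problem and a few basic estimates.

\subsection{Definition}
As in \cite{Monniaux}, $z$ stands for the unit delay, and a rational function
is identified with its development at $0$. A \emph{filter of order $d$} is
given by two real polynomials $P$ and $Q$:
\begin{equation}
H=\frac PQ=\sum_{k\geq0}h_kz^k,\qquad
Q(z)=\prod_{i=1}^d(1-\lambda_iz),\quad\lambda_i\neq0.
\end{equation}
We call the zeroes $1/\lambda_i$ of $Q$ its \emph{poles}. Its \emph{margin} is
$\gamma=1-\max_i|\lambda_i|$ (or $1$ if $d=0$), and it is \emph{stable} if
$\gamma>0$. Its \emph{gain} is $\|H\|_1=\sum_k|h_k|$.

An instance of the problem \Gain\ consists of a stable filter, given by the
complete lists of the rational coefficients of $P$ and $Q$, and of an integer
$b\geq0$. The answer is any rational $g$ such that
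\begin{equation}
\|H\|_1\leq g\leq\|H\|_1+2^{-b}.
\end{equation}
An estimate within $2^{-b-1}$ suffices, since we may add $2^{-b-1}$ to it. The
\emph{size} $\ell$ of the instance is $b$ plus the total binary length of the
coefficients. We write $\poly$ for a fixed polynomial, which may differ between
occurrences. Time is counted in bit operations, and hardness refers to
polynomial-time Turing reductions.

The static gain $H(1)$ is easy to compute exactly. The difficulty thus lies in
the \emph{excess}
\begin{equation}\label{eqn:excess}
X(H)=\|H\|_1-H(1)=2\sum_{k\geq0}(-h_k)_+ .
\end{equation}
Note that $|X(H)-X(H')|\leq2\|H-H'\|_1$.

\subsection{Development of the kernel}\label{part:development}
The next two lemmas are routine, and are proved in the appendix. The norm of a
matrix is its largest absolute row sum.

\begin{lem}\label{lem:basic}
For any instance of size $\ell$:
\begin{enumerate}
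\item $\|1/Q\|_1\leq\gamma^{-d}$ and $1/\gamma\leq2^{\poly(\ell)}$;
\item $\sum_{k\geq N}|h_k|\leq2^{-b-2}$ as soon as $N\geq\poly(\ell)/\gamma$;
\item one can compute in polynomial time a rational matrix $A$, row $\vu$ and
column $\vv$ with $h_k=\vu A^k\vv$ and $\sum_k\|A^k\|\leq2^{\poly(\ell)}$;
\item $A^k$, and thus $h_k$, can be computed within $2^{-j}$ in time
polynomial in $\ell$, $j$ and $\log k$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:perturb}
Let $G\geq1$ bound $\|P\|_1$ and $\|1/Q\|_1$. If $Q'(0)=1$, and $\|P-P'\|_1$
and $\|Q-Q'\|_1$ are at most $\delta\leq1/(2G)$, then $P'/Q'$ is stable and
$\|P/Q-P'/Q'\|_1\leq4G^3\delta$.
\end{lem}

We shall also use the facts that the roots of a rational polynomial
\cite{Pan}, as well as $\pi$, square roots, sines and arctangents
\cite{Brent}, can be computed to $j$ bits in time polynomial in $j$ and in the
length of the data.

By Lemma~\ref{lem:basic}, adding up approximations of the first $N$ values
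$|h_k|$ solves \Gain\ in time $\poly(\ell)/\gamma$. This is the method of
development. After scaling, it sums a nonnegative integer function of $k$,
computable in polynomial time, over indices of polynomial length. Hence \Gain\
can also be solved in polynomial time with a \#P oracle.

\section{Filters whose gain is easy to compute}\label{part:easy}
In this section, we treat the cases where the signs of the kernel have a short
description.

We first compute the terms $h_0,\dots,h_{\deg P}$ exactly. The remaining terms
are the development of a fraction of polynomial size, with denominator $Q$ and
numerator of degree less than $d$. We may thus assume $\deg P<d$, so that the
whole sequence $(h_k)$ obeys the recurrence with characteristic roots
$\lambda_i$. We fix $N=2^{\poly(\ell)}$ as in Lemma~\ref{lem:basic}.

The signs need not be exact. If $s_k\in\{-1,1\}$ and $s_kh_k\geq-\delta$, then
$s_kh_k$ is within $2\delta$ of $|h_k|$. It is therefore enough to find such
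signs for $\delta=2^{-b-5}/N$, on a range of at most $2N$ indices that covers
$[0,N)$, and to evaluate $\sum s_kh_k$ over that range within $2^{-b-3}$.

\subsection{Real poles}
\begin{thm}\label{thm:real}
\Gain\ is solvable in polynomial time for the filters whose poles are all
real, with no bound on the order.
\end{thm}

\begin{proof}
We use a discrete form of Rolle's theorem. Fix a parity $e\in\{0,1\}$ and let
\[
x^{(0)}_k=h_{2k+e},\qquad
x^{(i)}_k=x^{(i-1)}_{k+1}-\lambda_i^2x^{(i-1)}_k\quad(1\leq i\leq d).
\]
Then $x^{(d)}=0$. Each $x^{(i)}_k$ is a combination of $i+1$ terms of $h$,
with coefficients bounded by $2^d$, and can be approximated in polynomial
time.

Let $\delta_i=\delta(4N)^{-i}$. For $i=d,\dots,0$, we construct signs $s_k$ on
$[0,N)$, with at most $d-i$ changes, such that $s_kx^{(i)}_k\geq-\delta_i$.
For $i=d$, we take $s_k=1$.

Assume this is done for some $i\geq1$. Let $J$ be a maximal interval on which
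the sign has a constant value $s$, and let $y_k=sx^{(i-1)}_k$. On $J$ we have
$y_{k+1}\geq\lambda_i^2y_k-\delta_i$. Since $0<\lambda_i^2<1$,
\begin{equation}\label{eqn:rolle}
y_{k'}\geq\lambda_i^{2(k'-k)}y_k-N\delta_i\qquad(k\leq k'\text{ in }J).
\end{equation}
Call $k\in J$ \emph{low} if the evaluation of $y_k$ within $N\delta_i$ returns
less than $-2N\delta_i$. By convention, the index just before $J$ is low and
the index just after $J$ is not. Bisection finds a low index $j$ such that
$j+1$ is not low; this requires no monotonicity.

If $j\in J$, then $y_j<-N\delta_i$, and (\ref{eqn:rolle}) gives $y_k<0$ for
all $k\leq j$ in $J$. If $j+1\in J$, then $y_{j+1}\geq-3N\delta_i$, and
(\ref{eqn:rolle}) gives $y_k\geq-4N\delta_i=-\delta_{i-1}$ for all $k>j$ in
$J$. We give the sign $-s$ to the first part of $J$ and $s$ to the second.
Consecutive intervals had opposite signs, so the second part of one and the
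first part of the next get the same sign. The new signs thus change at most
once per old interval, that is, at most $d-i+1$ times.

We end with at most $d+1$ intervals for each parity. The sum of $h_{2k+e}$
over $k_1\leq k<k_2$ is $\vu A^e(A^{2k_1}-A^{2k_2})(\Id-A^2)^{-1}\vv$, which
we evaluate by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Second degree denominators}
With complex poles, the signs may change exponentially often. They are however
read off a straight line drawn across the integer grid, and Euclid's algorithm
compresses them.

\begin{thm}\label{thm:two}
\Gain\ is solvable in polynomial time for the filters of order at most two.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:real}, we may assume that $\lambda=\lambda_1$ has positive
imaginary part, and that $H\neq0$. Then
\[
h_k=\Im(\zeta\lambda^k)=|\zeta||\lambda|^k\sin\bigl(\pi(\varphi k+\psi)\bigr),
\qquad\zeta=\frac{h_1-h_0\Re\lambda}{\Im\lambda}+ih_0,
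\]
where $\pi\varphi\in(0,\pi)$ and $\pi\psi$ are arguments of $\lambda$ and
$\zeta$. The real and imaginary parts of $\lambda$ and $\zeta$ are, up to
sign, square roots of rationals of polynomial length. We can thus compute
integers $p\geq0$, $q\geq1$ and $c$, of polynomial length, such that
$(pk+c)/q$ is within $\delta/(\pi|\zeta|)$ of $\varphi k+\psi$ for
$0\leq k\leq N$. Replacing $H$ by $-H$ shifts $\psi$ by $1$, so we may assume
$0\leq c<q$. With $f(k)=\lfloor(pk+c)/q\rfloor$, we have
$(-1)^{f(k)}h_k\geq-\delta$.

Define two linear maps on the pairs formed of a vector and a scalar:
\[
U(x,S)=(-x,S),\qquad R(x,S)=(Ax,S+\vu Ax).
\]
Starting from $(\vv,0)$, apply from left to right the letters of the word
\[
W(p,q,c,N;U,R)=\prod_{k=1}^NU^{f(k)-f(k-1)}R .
\]
The final scalar is $\sum_{k=1}^N(-1)^{f(k)}h_k$, which together with $h_0$ is
the sum we need. We compute the matrix of $W$ by the following rules.
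\begin{itemize}
\item If $p\geq q$, then $W=W(p\bmod q,q,c,N;U,U^{\lfloor p/q\rfloor}R)$.
\item If $p<q$ and $f(N)=0$, then $W=R^N$.
\item Otherwise, let $M=f(N)$, so that $1\leq M\leq N$. The $k$-th letter $R$
precedes the $j$-th letter $U$ exactly when $f(k)<j$, that is, when
$k\leq g(j)=\lfloor(qj-c-1)/p\rfloor$. Therefore
\[
W=R^{g(1)}\,U\;W\bigl(q,p,(q-c-1)\bmod p,M-1;R,U\bigr)\;R^{N-g(M)}.
\]
\end{itemize}
The pair $(p,q)$ follows Euclid's algorithm, and powers are computed by
repeated squaring, so there are polynomially many matrix products. Any word in
$U$ and $R$ maps $(x,S)$ to a pair of the form
$(\pm A^jx,\,S+\sum_{k=1}^j\pm\vu A^kx)$. Its matrix thus has norm at most
$2^{\poly(\ell)}$. By Lemma~\ref{lem:products} of the appendix, polynomially
many bits of working precision suffice.
\end{proof}

\section{Sums under a parabola}\label{part:parabola}
We now leave filters aside and show that the function $\Phi$ of
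(\ref{eqn:phi}) is hard to evaluate.

Let $a_1,\dots,a_n$ and $t$ be positive integers of at most $B$ bits. Let $\nu$
be the number of subsets of $\{1,\dots,n\}$ over which the $a_i$ add up to
$t$. Computing $\nu$ is \#P-hard: counting the solutions of 3-SAT is \#P-hard
\cite{Valiant}, and the textbook reduction to subset sum
\cite[\S34.5.5]{CLRS} preserves the number of solutions.

\subsection{From subset sums to a congruence}
Following an idea of Manders and Adleman \cite{MandersAdleman}, we represent
subsets by the roots of a quadratic congruence. Let
\[
v_0=1-4t,\qquad v_i=4a_i\quad(1\leq i\leq n),\qquad\delta=2^{-n-2},
\]
and let $E$ be the least power of two such that $E\geq2\sum_i|v_i|$. For
$0\leq i\leq n$, let $q_i$ be the least power of the $(i+1)$-th odd prime such
that $q_i\geq(n+1)E/\delta$. One of any two consecutive integers is prime to
$q_i$, so we may choose $c_i$ prime to $q_i$ with
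$|c_i-q_iv_i/(2E)|\leq1$. For $S\subseteq\{0,\dots,n\}$, put
\[
q=\prod_{i=0}^nq_i,\qquad v_S=\sum_{i\in S}v_i,\qquad
y_S=\sum_{i\in S}c_i\frac q{q_i},\qquad c=y_{\{0,\dots,n\}}.
\]
Then $q$ is odd, $q>E$, $\log q=O(n(n+B))$, and $c$ is prime to $q$. We call
\emph{small root} an integer $y$ such that
\begin{equation}
y(y-c)\equiv0\pmod q,\qquad0<|y|<q/E .
\end{equation}

\begin{lem}\label{lem:roots}
There are exactly $\nu$ small roots, and each satisfies
$|Ey/q-1/2|\leq\delta$.
\end{lem}

\begin{proof}
Since $c$ is invertible modulo the prime power $q_i$, a root is congruent to
exactly one of $0$ and $c$ modulo $q_i$. Now $y_S\equiv c\pmod{q_i}$ if
$i\in S$, and $y_S\equiv0\pmod{q_i}$ otherwise. The $y_S$ thus represent each
root modulo $q$ exactly once. Moreover,
\begin{equation}\label{eqn:ys}
\left|\frac{Ey_S}q-\frac{v_S}2\right|\leq\sum_{i\in S}\frac E{q_i}\leq\delta .
\end{equation}
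Hence $|y_S|/q\leq1/4+\delta/E<1/2$, and every small root is equal to some
$y_S$.

If $y_S$ is a small root, then $|v_S|<2+2\delta<3$. As $v_S$ is congruent to
$0$ or $1$ modulo $4$, it is $0$ or $1$. The case $v_S=0$ forces
$S=\emptyset$ and $y_S=0$, which is excluded. Conversely, if $v_S=1$, then
$y_S$ is a small root by (\ref{eqn:ys}), and satisfies the stated inequality.
Finally, $v_S=1$ means that $0\in S$ and
$\sum_{i\in S\setminus\{0\}}a_i=t$.
\end{proof}

\subsection{From the congruence to the parabola}
Let $p$ be the integer with $0<p<q$ and $pc\equiv-1\pmod q$, and let
\[
\alpha=p/q,\qquad\mu=E/q^2 .
\]
We call \emph{contact} an integer $m\geq1$ such that $w(m\alpha)=\mu m$.

\begin{lem}\label{lem:contacts}
The map $y\mapsto|y|(q-E|y|)$ is a bijection from the small roots to the
contacts.
\end{lem}

\begin{proof}
Let $m\geq1$ and $x=mp\bmod q$. Then $m$ is a contact if and only if
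\begin{equation}\label{eqn:contact}
x(q-x)=Em .
\end{equation}
Observe also that if $m=|y|(q-E|y|)$ for some integer $y$, then
$m\equiv-Ey^2\pmod q$. As $E$ and $c$ are invertible modulo $q$,
\begin{equation}\label{eqn:equiv}
mp\equiv Ey\iff-py^2\equiv y\iff y^2\equiv cy\pmod q .
\end{equation}

Let $y$ be a small root and $m$ its image, which is positive. By
(\ref{eqn:equiv}), $x$ is $Ey$ if $y>0$, and $q+Ey$ if $y<0$. In both cases
(\ref{eqn:contact}) holds. Furthermore, $Ey$ is the only even number among $x$
and $x-q$, so $m$ determines $y$.

Conversely, let $m$ be a contact, so that $0<x<q$. One of $x$ and $x-q$ is
odd, and $E$ is a power of two. By (\ref{eqn:contact}), the other one is of
the form $Ey$, with $0<|y|<q/E$ and $m=|y|(q-E|y|)$. Since $mp\equiv Ey$,
(\ref{eqn:equiv}) shows that $y$ is a small root.
\end{proof}

\subsection{Counting the contacts}
\begin{lem}\label{lem:count}
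Let $\eta=q^{-4}$. The integer $\nu$ can be computed in polynomial time from
approximations within $q^{-5}$ of $\Phi(\alpha,\mu-\eta)$, $\Phi(\alpha,\mu)$
and $\Phi(\alpha,\mu+\eta)$.
\end{lem}

\begin{proof}
Let $D_m=w(m\alpha)-\mu m$. For $x\geq0$ we have
$(D+x)_++(D-x)_+-2D_+=(x-|D|)_+$, and thus
\[
\Delta=\Phi(\alpha,\mu-\eta)+\Phi(\alpha,\mu+\eta)-2\Phi(\alpha,\mu)
=\sum_{m\geq1}(\eta m-|D_m|)_+ .
\]
If $m>q^2$, then $|D_m|\geq\mu m-1/4\geq\mu m/2\geq\eta m$. If $m\leq q^2$ and
$D_m\neq0$, then $|D_m|\geq q^{-2}\geq\eta m$, because $q^2D_m$ is an integer.
Only the contacts contribute, and
\[
\frac{4\mu}\eta\,\Delta=\sum_{m\text{ contact}}4\mu m .
\]
By Lemmas \ref{lem:roots} and \ref{lem:contacts}, this sum has $\nu$ terms.
Each is of the form $4x(1-x)$ with $x=Ey/q$ within $\delta$ of $1/2$, and thus
lies in $[1-4\delta^2,1]$. The sum is therefore within $4\delta^22^n\leq1/8$
of $\nu$. The approximations add an error of at most $4q^3\cdot4q^{-5}<1/4$,
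so $\nu$ is the integer nearest to the computed value.
\end{proof}

\section{Third-order filters}\label{part:hard}
In this section, we build filters whose excess is close to $\Phi(\alpha,\mu)$,
for any given $\alpha,\mu\in(0,1)$, and we draw the consequences.

\subsection{Choice of the parameters}
Let $T$ be a large real number, and let
\begin{equation}
\omega=\frac{2\pi}T,\qquad\kappa=\frac{\mu\omega^2}{2T},\qquad
\sigma=1+\kappa,\qquad r=1-\frac1{T^2}.
\end{equation}
The constants in $O(\cdot)$, and the meaning of ``large'', never depend on
$\alpha$, $\mu$ or $m$. For $T\geq40$ we have $\kappa\leq1/(2T^2)$, and thus
$r\sigma\leq1-1/(2T^2)$. The inequalities
$1+\kappa x\leq\sigma^x\leq\e^{\kappa x}$, valid for $x\geq1$, give for
integers $m\geq1$
\begin{equation}\label{eqn:growth}
\begin{aligned}
\sigma^{mT}-1&\geq\tfrac12\omega^2\mu m,\\
\sigma^{mT}-1&=\tfrac12\omega^2\bigl(\mu m+O(T^{-2})\bigr)
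\quad\text{if }m\leq1/\mu .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:transfer}
Let $H=\sum_kr^kf_kz^k$ be stable. Suppose that there are distinct indices
$k_m\leq2mT$, for $1\leq m\leq1/\mu$, such that
\[
2f_{k_m}=\mu m-w(m\alpha)+O(1/T),
\]
and that $f_k\geq0$ for all other $k$. Then
$X(H)=\Phi(\alpha,\mu)+O(\mu^{-2}T^{-1})$.
\end{lem}

\begin{proof}
By (\ref{eqn:excess}), $X(H)=\sum_{m\leq1/\mu}r^{k_m}(-2f_{k_m})_+$. We have
$0\leq1-r^{k_m}\leq k_m/T^2\leq2/(\mu T)$. The terms of (\ref{eqn:phi}) are at
most $1/4$, and vanish for $m>1/\mu$. We thus compare two sums of at most
$1/\mu$ terms, which differ termwise by $O(1/(\mu T))$.
\end{proof}

\subsection{Filters with a constant numerator}
\begin{lem}\label{lem:allpole}
If $T$ is large and $T\equiv\alpha\pmod1$, then the filter
\[
H=\frac1{(1-r\sigma z)(1-2rz\cos\omega+r^2z^2)}
\]
satisfies $X(H)=\Phi(\alpha,\mu)+O(\mu^{-2}T^{-1})$.
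\end{lem}

\begin{proof}
For real $x$, let
\[
C(x)=\frac{\sigma\sin(x\omega)+\sin((1-x)\omega)}{\sin\omega},\qquad
F(x)=\sigma^x-C(x).
\]
We have $F(0)=F(1)=0$ and
\[
F(2)=\kappa^2+2\sigma(1-\cos\omega)=\omega^2\bigl(1+O(T^{-2})\bigr).
\]
On the integers, $F$ obeys the recurrence with characteristic roots $\sigma$
and $\e^{\pm i\omega}$. Hence $h_k=r^kf_k$, with $f_k=F(k+2)/F(2)$.

We first show that $F\geq0$ on $[1,T]$. The function $C$ is a sine wave of
period $T$, and $C(0)=1<C(1)$. The set where $C\geq1$ consists of one interval
per period. These intervals are separated by gaps longer than $T/2$, and $C$
takes the value $1$ only at their ends. The points $0$ and $1$ thus lie in the
same interval, which is of the form $[0,x_1]$. On it,
\[
F''(x)=\sigma^x\ln^2\sigma+\omega^2C(x)>0 .
\]
Being convex and null at $0$ and $1$, $F$ is nonnegative on $[1,x_1]$. On
$[x_1,T]$, we have $C(x)\leq1\leq\sigma^x$.

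Now write an integer $j\geq2$ as $mT+\tau$, with $m\in\bbN$ and $0\leq\tau<T$.
Since $C$ is periodic,
\begin{equation}\label{eqn:period}
F(j)=F(\tau)+\sigma^\tau(\sigma^{mT}-1).
\end{equation}
This can be negative only if $\tau<1$. In that case $m\geq1$,
$j=\lceil mT\rceil$ and $\tau=\{-m\alpha\}$, so that
$\tau(1-\tau)=w(m\alpha)$.

On $[0,1]$ we have $1\leq C\leq\sigma\omega/\sin\omega$, and therefore
$F''=\omega^2(1+O(T^{-2}))$. The error formula for linear interpolation at $0$
and $1$ gives, for some $\xi\in[0,1]$,
\[
F(\tau)=-\tfrac12F''(\xi)\,\tau(1-\tau)
=-\tfrac12\omega^2\bigl(w(m\alpha)+O(T^{-2})\bigr).
\]
By (\ref{eqn:growth}) and (\ref{eqn:period}), $F(j)>0$ if $m>1/\mu$, and
otherwise $2F(j)/F(2)=\mu m-w(m\alpha)+O(T^{-2})$. Lemma~\ref{lem:transfer}
applies with $k_m=\lceil mT\rceil-2$.
\end{proof}

\subsection{Filters with well separated poles}
The three poles above are all close to $1$, and close poles are a known source
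of numerical trouble \cite[\S5.4]{Monniaux}. The following variant shows that
they are not the cause of hardness. Fix coprime integers $0<a<s$ with
$s\geq3$, and $a'$ such that $aa'\equiv1\pmod s$. Constants may now depend on
$s$.

\begin{lem}\label{lem:separated}
Let $T$ be large, with $(T+a')/s\equiv\alpha\pmod1$, and let
\[
\theta=\frac{2\pi a+\omega}s,\qquad
f_k=\frac1{\omega^2}
\left(\sigma^k-\frac{\cos(k\theta-\omega/2)}{\cos(\omega/2)}\right).
\]
Then $H=\sum_kr^kf_kz^k$ satisfies
$X(H)=\Phi(\alpha,\mu)+O(\mu^{-2}T^{-1})$.
\end{lem}

Here $Q=(1-r\sigma z)(1-2rz\cos\theta+r^2z^2)$. The numerator $P$ is the part
of degree at most two of $Q\cdot(h_0+h_1z+h_2z^2)$, so $\|P\|_1=O(T^2)$.

\begin{proof}
Write $k\theta=2\pi j+\omega\tau$, with $j$ an integer and $0\leq\tau<T$. Then
$\tau=(k-mT)/s$, where $m=sj-ak$. If $\tau\geq1$, then
$\cos(\omega\tau-\omega/2)\leq\cos(\omega/2)$ and $f_k\geq0$.

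The case $\tau<1$ occurs exactly when, for some integer $m$,
\[
mT\leq k<mT+s,\qquad k\equiv-a'm\pmod s .
\]
As $T>s$, this requires $m\geq0$, and each $m\geq0$ gives exactly one index
$k_m$. We have $k_0=0$ and $f_0=0$. For $k=k_m$,
$\tau\equiv-m(T+a')/s\equiv-m\alpha\pmod1$, and thus
\[
\frac{\cos(\omega\tau-\omega/2)}{\cos(\omega/2)}-1
=\frac{2\sin\frac{\omega\tau}2\sin\frac{\omega(1-\tau)}2}{\cos(\omega/2)}
=\tfrac12\omega^2\bigl(w(m\alpha)+O(T^{-2})\bigr).
\]
Moreover, $1\leq\sigma^{k_m-mT}\leq\sigma^s=1+O(\omega^2/T)$. By
(\ref{eqn:growth}), $f_{k_m}>0$ for $m>1/\mu$, and the hypotheses of
Lemma~\ref{lem:transfer} hold.
\end{proof}

\subsection{Hardness of the gain}
The exponential time hypothesis (ETH) implies that 3-SAT with $M$ clauses
cannot be solved in time $2^{o(M)}$ \cite{IPZ}.

\begin{thm}\label{thm:hard}
\Gain\ is \#P-hard, and under ETH cannot be solved in time
$2^{o(\sqrt\ell)}$, on each of the following classes of stable filters with
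dyadic coefficients:
\begin{enumerate}
\item the filters $1/\bigl((1-\lambda z)(1-\beta_1z-\beta_2z^2)\bigr)$ with
$\beta_1^2+4\beta_2<0$;
\item for any fixed $a$ and $s$ as above and any fixed $\eps>0$, the
third-order filters with $\deg P\leq2$ whose poles are within $\eps$ of $1$,
$\e^{2\pi ia/s}$ and $\e^{-2\pi ia/s}$ respectively.
\end{enumerate}
\end{thm}

\begin{proof}
From a subset sum instance, compute $q$, $\alpha$, $\mu$ and $\eta$ as in
Sect.~\ref{part:parabola}. Let $\mu'$ be any of $\mu-\eta$, $\mu$ and
$\mu+\eta$; then $q^{-2}\leq\mu'<1$. Choose $T$ in the required residue class,
within a bounded distance of $Kq^9$, where $K$ is a large constant.
Lemma~\ref{lem:allpole} or \ref{lem:separated} gives a filter $H$ such that
\[
|X(H)-\Phi(\alpha,\mu')|\leq q^{-5}/3 .
\]

Round the coefficients of $P$ and of the two factors of $Q$ to dyadic numbers
of $O(\log T)$ bits, with errors at most $T^{-20}$, keeping those equal to
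$0$ or $1$. The margin of $H$ is at least $1/(2T^2)$, so
Lemma~\ref{lem:perturb} applies with $G=O(T^6)$. The resulting filter $H'$ is
stable, and $|X(H')-X(H)|=O(T^{-2})\leq q^{-5}/3$.

This filter belongs to the required class if $K$ is large enough. In the first
case, the discriminant was $-4r^2\sin^2\omega\leq-T^{-2}$ and remains negative.
In the second, the poles tend to the three prescribed points as $T$ grows.

One call to \Gain\ with $b=O(\log q)$, followed by the exact subtraction of
$H'(1)$, gives $X(H')$ within $q^{-5}/3$. By Lemma~\ref{lem:count}, three such
calls give $\nu$. Their size is $O(\log q)=O(n(n+B))$.

Finally, the reduction of \cite[\S34.5.5]{CLRS} maps a 3-SAT formula with $M$
clauses to an instance with $n,B=O(M)$. The calls then have size $O(M^2)$,
which proves the statement under ETH.
\end{proof}

By bisection, it is also \#P-hard to decide whether a proposed bound $g$ is
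sound for such a filter.

The length of the coefficients can be traded for the size of a network. By
Horner's rule, multiplication by a dyadic number of $j$ bits takes $O(j)$
additions and scalings by $1/2$ or $-1$. The first case of the theorem thus
applies to ideal networks made of these nodes and of three unit delays.

\subsection{Other combinations of poles}
\begin{thm}\label{thm:dichotomy}
Fix $n_r$ and $n_c$, and consider the stable filters with exactly $n_r$ real
poles and $n_c$ pairs of nonreal poles, counted with multiplicity. On this
class, \Gain\ is solvable in polynomial time if $n_c=0$ or $(n_r,n_c)=(0,1)$.
In all other cases it is \#P-hard.
\end{thm}

\begin{proof}
The first part follows from Theorems \ref{thm:real} and \ref{thm:two}. For the
second, start from a filter $1/((1-\lambda z)Q_2)$ in the first class of
Theorem~\ref{thm:hard}. If $n_r\geq1$ and $n_c\geq1$, divide it by
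$(1-\delta z)^{n_r-1}(1+\delta z^2)^{n_c-1}$. If $n_r=0$ and $n_c\geq2$,
replace it by
\[
\frac{1-\lambda z}
{\bigl((1-\lambda z)^2+\delta z^2\bigr)\,Q_2\,(1+\delta z^2)^{n_c-2}} .
\]
For $\delta>0$ the poles are as required, and for $\delta=0$ we recover the
original series. By Lemmas \ref{lem:basic} and \ref{lem:perturb}, a choice
$\delta=2^{-\poly(\ell)}$ preserves stability and changes the gain by at most
$2^{-b-2}$.
\end{proof}

In particular, the gain of a second-order filter is easy to compute, but that
of two such filters in series is hard.

\subsection{Floating-point implementations}
The norm $\|1/Q\|_1$ is also the factor by which a feedback loop amplifies
roundoff errors \cite[\S7.4]{Monniaux}. The same reasoning as there transfers
our result from the ideal filter to the actual program. We assume an exponent
range wide enough for overflows not to occur, and for each operation with
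exact result $x$ to commit an error of at most $\eps(|x|+1)$, where
$\eps=2^{1-j}$ for a mantissa of $j$ bits.

\begin{cor}
Consider the floating-point program
$o_k=i_k+\beta_1o_{k-1}+\beta_2o_{k-2}+\beta_3o_{k-3}$, started from the null
state, whose ideal filter is stable. Given the $\beta$'s in binary, and $b$ and
the length of the mantissa in unary, it is \#P-hard to compute within $2^{-b}$
the supremum of $|o_k|$ over all times and all input streams in $[-1,1]$, even
when this supremum is known to be finite.
\end{cor}

\begin{proof}
Take $1/Q$ in the first class of Theorem~\ref{thm:hard}, and let
$G=\|1/Q\|_1\geq1$. Stability gives $|\beta_i|\leq3$. If the mantissa is long
enough to hold the $\beta$'s, the computed stream satisfies $O=(I+C)/Q$, where
\[
|c_k|\leq K\eps\bigl(1+\max_{k'<k}|o_{k'}|\bigr)
\]
for an absolute constant $K$. If $3K\eps G\leq1$, induction on $k$ gives
$|c_k|\leq3K\eps G$ and $|o_k|\leq2G$. The computed and ideal outputs thus
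differ by at most $3K\eps G^2$. The ideal supremum $G$ is approached with
inputs in $\{-1,1\}$, which are representable. As $G\leq2^{\poly(\ell)}$, a
mantissa of polynomial length brings the two suprema within $2^{-b-2}$ of each
other.
\end{proof}

\section{Filters of unbounded order}
Development solves \Gain\ in time $\poly(\ell)/\gamma$
(Sect.~\ref{part:development}). We now show that the exponent of $1/\gamma$ is
optimal, under the strong exponential time hypothesis (SETH) \cite{IP}. This
hypothesis states that there is no $\eps>0$ such that, for every clause width,
satisfiability on $n$ variables can be decided in time $O(2^{(1-\eps)n})$.

\begin{thm}\label{thm:seth}
Under SETH, there is no $\eps\in(0,1)$ such that \Gain\ can be solved for
filters of arbitrary order in time $\poly(\ell)\,\gamma^{-(1-\eps)}$, even with
$b=2$.
\end{thm}

\begin{proof}
Take a formula on $n$ variables, with $n$ large and clauses of fixed width
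$W$. Split the variables into $\lceil n/j\rceil$ blocks of at most
$j=\lceil2\log_2n\rceil$ variables. By Chebyshev's estimates, we can give each
block its own prime in $[2^j,2^{j+1}]$. The product $\Pi$ of these primes is
at most $2^{n+o(n)}$.

An integer $k$ defines an assignment: each block reads the low bits of the
residue of $k$ modulo its prime. By the Chinese remainder theorem, every
assignment arises from some $k<\Pi$. Let $f_k$ be the number of clauses
falsified by $k$, minus one, and let
\[
H=\sum_kr^kf_kz^k,\qquad r=1-1/\Pi .
\]
The truth value of a clause is periodic in $k$, with a period
$t\leq2^{(j+1)W}$. It contributes to $H$ a fraction with denominator
$1-(rz)^t$. Thus $H$ can be written down in time $n^{O(W)}$, and has margin
$1/\Pi$.

If the formula is unsatisfiable, all $f_k$ are nonnegative and $X(H)=0$.
Otherwise, $X(H)\geq2r^{\Pi-1}>1/2$. A call with $b=2$ separates the two
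cases, and would take time $n^{O(W)}2^{(1-\eps)(n+o(n))}$, contradicting SETH.
\end{proof}

\section{Related works}
Balakrishnan and Boyd \cite{BalakrishnanBoyd} compute the gain to any accuracy
by truncating the series and bounding its tail. Volkova, Hilaire and Lauter
\cite{VHL} give a multiple precision algorithm of the same kind, with a
rigorous account of all errors. In static analysis, Feret \cite{Feret} treats
filters of the first and second order, and Monniaux \cite{Monniaux} treats
arbitrary networks. These works provide upper bounds. We know of no earlier
hardness result for the gain at the third order, nor of an earlier algorithm
for the second order that is polynomial in both $b$ and $\log(1/\gamma)$.

Blondel and Portier \cite{BlondelPortier} proved that finding a zero in a
linear recurrent sequence is NP-hard. Their argument rests on residues modulo
many primes, a device that goes back to Stockmeyer and Meyer
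\cite{StockmeyerMeyer}. Theorem~\ref{thm:seth} is a quantitative use of the
same device. It needs an order that grows with the instance. For each fixed
order, Bacik, Ouaknine and Worrell \cite{BOW} show that the existence of a
zero in a range given in binary can be decided in randomized polynomial time.
Theorem~\ref{thm:hard} shows that sums of absolute values are hard at the
third order already.

Manders and Adleman \cite{MandersAdleman} proved that the existence of a small
root of a quadratic congruence is NP-complete. Lemma~\ref{lem:roots} is a
counting variant of their construction. What we add is the passage from these
roots to the function $\Phi$, and from $\Phi$ to the kernel of a filter.

Luca, Ouaknine and Worrell \cite{LOW} use the Sturmian structure of the signs
of a damped sine wave to prove that the sum of its positive terms is
transcendental, for algebraic data outside the periodic case. They are
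concerned with the arithmetic nature of the sum, and we with the cost of its
digits. The recursion on words in the proof of Theorem~\ref{thm:two} is
folklore, and is sometimes called the universal Euclidean algorithm. It plays
the role of Barvinok's summation over polyhedra \cite{Barvinok} in dimension
two.

Sums of exponentially many absolute values also occur as total variation
distances. These are \#P-hard for labelled Markov chains \cite{Kiefer} and for
product distributions \cite{BGMMPV}. In those models, the instance is spread
over many states or coordinates, whereas our filter has three coefficients. For
several models of this kind, approximation within a factor $1+\eps$ takes a
number of operations polynomial in the size and in $1/\eps$ \cite{Fu}. Our
lower bounds do not exclude such schemes for filters.

\section{Conclusions and future works}
The norm computations in the Z-transform analysis can be made arbitrarily
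precise, in time polynomial in the size of the filter and the number of bits,
for second-order filters and for filters with real poles. Unless \#P is
tractable, this is impossible for every other combination of poles. In
particular, no polynomial-time rule for serial composition can deliver bounds
of arbitrary precision, whatever summary it keeps of the two blocks.

Two questions remain open.
\begin{itemize}
\item At the third order, the cost lies between $2^{\Omega(\sqrt\ell)}$, under
ETH, and $2^{O(\ell)}$. The square root comes from the size of the modulus in
Sect.~\ref{part:parabola}.
\item Our hard filters without real poles have a numerator of degree one. We
do not know whether the gain of $1/Q$ is hard when $Q$ has degree four and no
real zero.
\end{itemize}

\appendix
\section{Numerical lemmas}
\begin{lem}\label{lem:products}
Consider $n$ matrices of norm at most $\Gamma\geq1$, each of which is either
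given or the product of two earlier ones. Compute them in order, rounding each
with an error of norm at most $\delta$. If $(2\Gamma+2)^n\delta\leq1$, then
all the results are within $(2\Gamma+2)^n\delta$ of the exact matrices.
\end{lem}

\begin{proof}
If the errors so far are at most $x$, with $\delta\leq x\leq1$, the next one
is at most $2\Gamma x+x^2+\delta\leq(2\Gamma+2)x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) The L1-norm is submultiplicative and
$\|1/(1-\lambda_iz)\|_1\leq1/\gamma$, whence the first bound. Let $a$ be a
common denominator of the coefficients of $Q$. The $a\lambda_i$ are algebraic
integers, so the symmetric expression $\prod_{i,j}a^2(1-\lambda_i\lambda_j)$
is a nonzero integer. Each factor has modulus at most $2a^2$. The factor
formed from a $\lambda_i$ of largest modulus and its conjugate is at most
$2a^2\gamma$. Hence $\gamma\geq(2a^2)^{-d^2}$.

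(2) Let $\rho=1+\gamma/2$, so that $\rho|\lambda_i|\leq1-\gamma/2$. The first
bound, applied to $H(\rho z)$, gives
\[
\sum_k|h_k|\rho^k\leq2^{\deg P}\|P\|_1(2/\gamma)^d\leq2^{\poly(\ell)}.
\]
The tail from $N$ on is at most this quantity times
$\rho^{-N}\leq\e^{-N\gamma/3}$.

(3) Let $A$ be the companion matrix that updates the last $1+\max(\deg P,d)$
terms of the development of $1/Q$. Let $\vv$ be the first basis vector and
$\vu$ the row of coefficients of $P$, padded with zeroes. Then
$h_k=\vu A^k\vv$ and $\det(\Id-zA)=Q$. Each entry of
$\sum_kA^kz^k=(\Id-zA)^{-1}$ is a cofactor divided by $Q$, and thus has
L1-norm at most $2^{\poly(\ell)}$ by~(1).

(4) Use repeated squaring and Lemma~\ref{lem:products}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The series $1/Q'=(1/Q)\sum_{j\geq0}((Q-Q')/Q)^j$ has L1-norm at most $2G$.
Hence $Q'$ has no zero in the closed unit disc. We conclude with
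\[
\frac PQ-\frac{P'}{Q'}=\frac{P-P'}{Q'}+\frac{P\,(Q'-Q)}{QQ'},
\]
whose norm is at most $2G\delta+2G^3\delta\leq4G^3\delta$.
\end{proof}

\end{document}
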